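# Trading Budget for Time in Coreness Maximization: Tight Bounds on Sparse Graphs under Randomized SETH

Claude

*Autonomous unpublished manuscript*

## Abstract

The Budget Limited Coreness Maximization (BLCM) problem asks for $b$ new edges that maximize the total coreness gain of a graph. For fixed $b$, exhaustive search solves it in $O(n^{2b+1})$ time on sparse graphs. This paper determines how much time an algorithm can save by inserting $bn^{\beta}$ edges, $0\le\beta<1$, while competing against the best $b$ edges. We give an algorithm that matches the optimum in $O(n^{1+2b(1-\beta)})$ time on sparse graphs. Assuming the randomized Strong Exponential Time Hypothesis, we prove that this exponent is optimal for every fixed $b$ and $\beta$, even if the maximum coreness is 6 and only a constant fraction of the optimum is required. Under the same hypothesis, we prove two further results: (1) for $\beta<4b/(4b+1)$, the same lower bound holds on denser graphs for obtaining any positive gain; (2) the quadratic time spent on selecting one leader in a sparse graph is essentially optimal. The proofs rest on a monotone circuit that a constant number of correct choices can activate, but that withstands polynomially many arbitrary interventions when no correct choice exists.

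## Keywords

$k$-core, Coreness Maximization, Budget Augmentation, Fine-Grained Complexity

## 1 Introduction

The coreness of a user is a common measure of engagement in a social network, and one new connection can raise the coreness of many users. The **Budget Limited Coreness Maximization problem** (BLCM), introduced in [1], asks for $b$ new edges with the largest total coreness gain. That work states NP-hardness and a $(1-1/e+\epsilon)$ inapproximability bound. It also proposes greedy algorithms, among them Leader-Centric Greedy Insertion (LCGI), which takes $O(nm)$ time per round on a graph with $n$ vertices and $m$ edges.

The greedy algorithms have no approximation guarantee, while the exact baseline of [1] evaluates about $n^{2b}$ edge combinations. NP-hardness does not say what lies between the two, because BLCM is polynomial for each fixed $b$. Nor does it cover a natural remedy for a weak heuristic, which is to give it more edges. We therefore ask how fast an algorithm with $bn^\beta$ edges can match the best $b$ edges.

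This paper answers the question on sparse graphs, under the randomized Strong Exponential Time Hypothesis (rSETH). For every fixed $b\ge1$ and $0\le\beta<1$, the optimal exponent of $n$ is

$$E(b,\beta)=1+2b(1-\beta).$$

The lower bound also applies to constant-factor approximation. At $\beta=0$ it says that exhaustive search is essentially optimal, including the linear time spent on each combination. For example, the best single edge needs essentially cubic time, and matching it with $\sqrt n$ edges needs essentially quadratic time. For no fixed $\beta<1$ can the exponent be made independent of $b$. We know of no earlier fine-grained lower bound for BLCM.

Core decomposition is known to simulate monotone circuits [2, 9]. The difficulty is that a spare edge can switch on any gate of such a simulation. An exact exponent requires a circuit of size about $n$ that withstands $n^\beta$ such changes, although each endpoint of a correct edge must select about $(1-\beta)\log_2 n$ bits of a satisfying assignment. We store partial assignments redundantly in a grid and extend them through a randomized request-and-approval network. The main step is to bound the number of false signals that leave this network.

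## 2 Problem Definition and Hardness Analysis

### 2.1 Problem Definition

Let $G=(V,E)$ be a simple undirected graph. Its **$k$-core** is the largest subgraph of minimum degree at least $k$. The **coreness** $core(v,G)$ is the largest $k$ whose $k$-core contains $v$, and $k_{max}$ is the maximum coreness. Note that $m\le k_{max}n$. We call graphs with $m=O(n)$ *sparse*. The **coreness gain** of a set $D$ of non-edges is

$$g(D,G)=\sum_{v\in V}\big(core(v,G+D)-core(v,G)\big).$$

We write $OPT_b=\max_{|D|\le b}g(D,G)$.

**Problem Statement.** Fix $b\ge1$ and $\beta\in[0,1)$, and let $B=\lfloor bn^\beta\rfloor$. Given $G$, find $D$ with $|D|\le B$ and $g(D,G)\ge OPT_b$. The case $\beta=0$ is BLCM.

**Hypothesis (rSETH, after [13]).** For every $\epsilon>0$ there is a clause width for which no bounded-error randomized algorithm decides satisfiability of $N$-variable CNF formulas in $O(2^{(1-\epsilon)N})$ time.

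### 2.2 Hardness Analysis

The following bounds hold for bounded-error randomized algorithms.

**Theorem 2.1.** *Assume rSETH, and fix $b\ge1$, $\beta\in[0,1)$ and $\epsilon>0$. There is $\eta>0$ such that no $O(n^{E(b,\beta)-\epsilon})$-time algorithm distinguishes $OPT_b\ge n/2$ from $OPT_B\le n^{1-\eta}$, even on graphs with $k_{max}=6$.*

The gain of a given edge set can be computed in linear time [3]. Hence the same bound holds for finding $B$ edges that achieve a constant fraction of $OPT_b$. On denser graphs the gap extends to zero.

**Theorem 2.2.** *Assume rSETH, and fix $b\ge1$, $0\le\beta<4b/(4b+1)$ and $\epsilon>0$. No $O(n^{E(b,\beta)-\epsilon})$-time algorithm distinguishes $OPT_b\ge n/2$ from $OPT_B=0$, even if all vertices have equal coreness and $m=O(n^{1+\beta/2+\epsilon})$.*

The restriction on $\beta$ says that $E(b,\beta)>1+\beta/2$, so that the bound exceeds the input size.

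A *leader move* of [1] picks a vertex $x$ and a level $k$ with $core(x,G)<k\le k_{max}$. It joins $x$ to vertices of the $k$-core until $x$ enters that core. Its *impact score* is the gain divided by the number of inserted edges. LCGI selects moves by this score.

**Theorem 2.3.** *Assume rSETH, and fix $\epsilon>0$. There is $\eta>0$ such that no $O(n^{2-\epsilon})$-time algorithm distinguishes a maximum impact score of at least $n/2$ from one of at most $n^{1-\eta}$, even on graphs with $k_{max}=6$.*

Section 3 gives the matching algorithm. Sections 4 and 5 describe the reduction, and its proofs are in Appendix A.

## 3 Block-Centric Insertion

Extra budget lets us test many possible endpoints together. For $U\subseteq V$, let $V_k(U)$ be the largest vertex set in which every vertex outside $U$ has at least $k$ neighbors and every vertex of $U$ has at least $k-b$. Let $c_U(v)=\max\{k:v\in V_k(U)\}$. Core decomposition, with the degrees in $U$ raised by $b$, computes $c_U$ in linear time.

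**Algorithm 1:** BlockInsertion$(G,b,B)$

```
1 split V into ⌈n/s⌉ blocks of size at most s = ⌊B/(2b²)⌋;
2 foreach union U of at most 2b blocks do
3     compute c_U;  κ ← largest k with |V_k(U)| ≥ k+1;
4     D_U ← ∅;
5     foreach v ∈ U do
6         k ← min(c_U(v), κ);
7         add edges from v into V_k(U) to D_U until v has k neighbors there;
8 return the D_U with the largest gain;
```

**Theorem 3.1.** *For fixed $b$ and $B\ge2b^2$, Algorithm 1 returns at most $B$ edges with gain at least $OPT_b$, in $O((m+n)\lceil n/B\rceil^{2b})$ time.*

*Proof.* For $k\le\kappa$ we have $|V_k(U)|\ge k+1$, so Line 7 is feasible. It adds at most $b$ edges per vertex, and thus $|D_U|\le2b^2s\le B$. Since the sets $V_k(U)$ are nested, each of them with $k\le\kappa$ has minimum degree at least $k$ in $G+D_U$.

Some $U$ contains all endpoints of an optimal $b$-edge solution $D^*$. A nonempty $k$-core of $G+D^*$ lies in $V_k(U)$ and has at least $k+1$ vertices, so $k\le\kappa$. Therefore $D_U$ gives every vertex at least the coreness that $D^*$ gives it.

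Line 7 takes $O(deg(v)+b)$ time if vertices are scanned by decreasing $c_U$. Each $U$ thus costs $O(m+n)$. □

Together with exhaustive search for $\beta=0$, this gives $O(n^{E(b,\beta)})$ time on sparse graphs.

## 4 Cascades That Withstand Extra Budget

### 4.1 Forced Circuits

A *circuit* is an acyclic network of AND gates, OR gates and *sources*. A source has no inputs and is false; an empty OR counts as a source. *Forcing* a gate makes it true regardless of its inputs. Size counts gates and wires.

**Theorem 4.1.** *Fix an integer $t\ge1$ and $\alpha,\delta\in(0,1)$. There is $\zeta>0$ with the following property. Let $\varphi$ be a CNF formula of any fixed width with $N$ variables, $N$ large, and put $\nu=2^{N/(1+t(1-\alpha))}$. A randomized $O(\nu^{1+\delta})$-time algorithm builds a circuit with $R=q^2$ output gates, where $4\mid q$ and $\nu^{\alpha+\zeta}\le R\le\nu^{\alpha+\delta}$, such that:*

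*(a) if $\varphi$ is satisfiable, forcing some $t$ distinct sources makes all outputs true;*

*(b) otherwise, with probability $1-o(1)$, every forcing of at most $\nu^\alpha$ gates makes at most $\nu^{-\zeta}R$ outputs true.*

The construction uses a large constant $\rho$ and a power of two $L=2^{\Theta(N)}$ that is a small power of $\nu$. Both are chosen in the proof. The notation $\tilde O$ hides factors polynomial in $N$, so $\tilde O(1)=o(L)$. We take $s$-wise independent functions to be truncated random polynomials of degree less than $s$ over $\mathbb F_{2^N}$. They have Boolean circuits of size $\tilde O(s)$.

### 4.2 Storing Partial Assignments

Let $d$ be a power of two with $24N^4\le d<48N^4$, and let $\Sigma=[N]\times[d]\times[dL]$. Thus $|\Sigma|=\tilde O(L)$. For $\ell\in[N]$ and $i\in[d]$, independently choose an $(L+1)$-wise independent function $h_{\ell,i}:\{0,1\}^\ell\to[dL]$. For a string $x$ of length $\ell$, put

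$$top(x)=\{(\ell,i,h_{\ell,i}(x)):i\in[d]\}.$$

The *codeword* $cw(x)$ is the union of $top(y)$ over all nonempty prefixes $y$ of $x$. It has at most $Nd$ symbols. A set $Z\subseteq\Sigma$ *half-covers* $x$ if $|Z\cap top(x)|\ge d/2$.

**Lemma 4.2.** *With probability $1-o(1)$, the following hold for the strings of each length.*

*(1) Every $Z$ with $|Z|\le L$ half-covers at most $|Z|$ strings.*

*(2) The union of the codewords of at most $3N^3$ strings half-covers no other string.*

**Lemma 4.3.** *Let $\psi$ be a predicate on $\{0,1\}^\ell$, $2\le\ell\le N$, with a Boolean circuit of size $s$. One can build a monotone circuit of size $sL^{O(1)}$, with an absolute exponent, whose input is a set $Z\subseteq\Sigma$. It accepts whenever some $x$ with $cw(x)\subseteq Z$ satisfies $\psi$. If $|Z|\le L$ and Lemma 4.2(1) holds, it accepts only then.*

A **processor** has one input for each symbol of $\Sigma$ and at most $|\Sigma|$ outputs. It is specified by a set $out(x)$ of outputs for each string $x$. Each output $o$ is computed by Lemma 4.3 with the predicate $o\in out(x)$.

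A processor *decodes* $x$ if all its inputs in $cw(x)$ are true. In that case all of $out(x)$ is true. It is *overloaded* if more than $L$ inputs are true. It is *healthy* if it is not overloaded and contains no forced gate. Every true output of a healthy processor comes from a decoded string.

A **grid** is a family of gates, called cells, indexed by $\Sigma^\rho$. It *stores* $x$ if all cells of $cw(x)^\rho$ are true.

### 4.3 Addressing Extensions

To extend a string $x\in\{0,1\}^\ell$ by a block $a$ of bits, we give the pair an address. A *bucket of level $j$* is a tuple $(a,w_1,\dots,w_j)$ with $w_i\in[L]$ and $0\le j<\rho$. Its *parent* omits $w_j$. There will be at most $2^{2N}$ buckets.

Each bucket $r$ gets its own $L^2$-wise independent function $f_r:\{0,1\}^\ell\to[L]$. Define

$$H_0(a,x)=(a),\qquad H_j(a,x)=(r,f_r(x))\quad\text{where } r=H_{j-1}(a,x).$$

For a set $X$ of strings and a set $C$ of level-$j$ buckets, let $e_j(X,C)$ count the pairs $(x,a)$ with $x\in X$ and $H_j(a,x)\in C$.

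**Lemma 4.4.** *With probability $1-o(1)$, for all $j$, $X$ and $C$,*

$$e_j(X,C)\le(6/L)^j|X||C|+N^3(|X|+|C|).$$

The lemma covers sets much larger than the independence of any one $f_r$. This is what allows each processor to remain small.

### 4.4 The Extension Module

An extension module connects an input grid to an output grid in three phases. A *tail of height $j$* is a word $\sigma\in\Sigma^{\rho-j}$. Tails form a tree rooted at the empty word, in which the children of $\sigma$ are the words $s\sigma$ with $s\in\Sigma$.

*4.4.1 Request.* For $0\le j<\rho$, there is a request cell $(r,\sigma)$ for each level-$j$ bucket $r$ and each height-$j$ tail $\sigma$. At level 0, the cell $((a),\sigma)$ copies cell $\sigma$ of the input grid.

For $1\le j\le\rho$, there is a level-$j$ processor $P(r,\sigma)$ for each level-$(j-1)$ bucket $r=(a,\dots)$ and each height-$j$ tail $\sigma$. Its inputs are the cells $(r,s\sigma)$, $s\in\Sigma$. For $j<\rho$, its outputs are the cells $((r,w),\sigma)$, $w\in[L]$. If

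$$H_{j-1}(a,x)=r\quad\text{and}\quad\sigma\in cw(x)^{\rho-j},\tag{1}$$

then $out(x)$ is the single cell with $w=f_r(x)$. Otherwise $out(x)$ is empty.

Each level-$\rho$ processor has a *trigger*. In a **paid module**, the trigger is a source. In a **search module**, it is the processor's only output, and it belongs to $out(x)$ exactly when $xa$ extends to a satisfying assignment of $\varphi$.

*4.4.2 Approval.* Each request cell and request processor has an approval gate.

- A level-$\rho$ processor is approved if its trigger is true.
- A cell is approved if it is true and the unique processor reading it is approved.
- Any other processor is approved if one of its output cells is approved.

*4.4.3 Rewrite.* For $0\le j\le\rho$, there is a rewrite cell $(a,\pi,\sigma)$ for each block $a$, each $\pi\in\Sigma^j$ and each height-$j$ tail $\sigma$. At level 0, this is the approval gate of $((a),\sigma)$.

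For $\pi\in\Sigma^{j-1}$, a level-$j$ processor reads the cells $(a,\pi,s\sigma)$ and outputs the cells $(a,\pi s,\sigma)$, $s\in\Sigma$. Its set $out(x)$ is $cw(xa)$ if $\pi\in cw(xa)^{j-1}$, and is empty otherwise. Finally, cell $\pi$ of the output grid is the OR over $a$ of the level-$\rho$ rewrite cells with index $\pi$.

**Lemma 4.5.** *(a) Suppose the input grid stores $x$. In a paid module, forcing the trigger at $H_{\rho-1}(a,x)$ makes the output grid store $xa$. In a search module, the output grid stores every $xa$ that extends to a satisfying assignment.*

*(b) Suppose $\varphi$ is unsatisfiable and the conclusions of Lemmas 4.2 and 4.4 hold. Let at most $F$ gates be forced and at most $K$ input cells be true, where $FL^2\le K\le L^{\rho-2}$. Then at most $KL^2$ output cells are true.*

## 5 From Circuits to Coreness

We may assume that fan-in and fan-out are at most two. Indeed, replace wide gates and wide fan-outs by binary trees. Forcing a new gate has no more effect than forcing the gate for which it was created, so Theorem 4.1 is preserved.

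Build a graph $W$ with one vertex per gate. For each wire $\gamma\to\gamma'$, add vertices $p,p',w$ and edges $\gamma p,\gamma p',pw,p'w,w\gamma'$. The *cluster* of $\gamma$ consists of $\gamma$ and the vertices of its outgoing wires.

Wire vertices have *demand* $\tau=2$. A gate has demand $\tau(\gamma)=2\,outdeg(\gamma)+\theta(\gamma)$, where $\theta(\gamma)$ is the fan-in for an AND gate and 1 otherwise. All demands are at most 6.

A graph $G$ is a **$k$-host** if it contains $W$ as an induced subgraph and every $v\in W$ has exactly $k-\tau(v)$ neighbors outside $W$. The vertices of $W$ then have degrees between $k-1$ and $k+1$. A vertex of a set $S$ is *deficient* if it has fewer than $k$ $G$-neighbors in $S$.

**Lemma 5.1.** *Let $G$ be a $k$-host.*

*(a) Force some sources, and let $S$ consist of $V\setminus W$ and the clusters of the true gates. The only deficient vertices of $S\cap W$ are the forced sources, and each lacks one neighbor.*

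*(b) Given any vertex set $S$, force each gate whose cluster contains a deficient vertex of $S$. Then $S$ avoids the clusters of all false gates.*

In particular, the $k$-core of $G$ avoids $W$. If $S$ is the $k$-core of $G+D$, then part (b) forces at most $2|D|$ gates. The theorems of Section 2.2 follow by choosing suitable hosts.

## 6 Conclusions

Under rSETH, matching the best $b$ edges with $bn^\beta$ edges on sparse graphs has time exponent exactly $1+2b(1-\beta)$, for every fixed $b$ and $\beta<1$. Constant-factor approximation does not lower this exponent, and the quadratic cost of selecting a leader is also essentially optimal. These are worst-case statements, consistent with the good empirical results in [1]. On dense graphs, a factor $m/n$ remains between our upper and lower bounds.

## A Proofs of Theorems

**Proof of Lemma 4.2:** Fix $s\le L+1$ strings of equal length, and expose their $ds$ top symbols one at a time. Each repeats an earlier symbol with conditional probability at most $L/(dL)=1/d$. The probability of at least $2Ns$ repeats is at most

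$$\binom{ds}{2Ns}d^{-2Ns}\le\left(\frac{e}{2N}\right)^{2Ns}\le2^{-2Ns}.$$

There are at most $N2^{Ns}$ such sets of strings. Hence, with probability $1-o(1)$, every such set has at least $(d-2N)s$ distinct top symbols.

If $Z$ half-covered $s=|Z|+1$ strings, we would have $(d-2N)s\le|Z|+ds/2$, which is false. This proves (1).

If the codewords of $s\le3N^3$ strings half-covered another string, we would have $(d-2N)(s+1)\le ds+d/2$. This gives $d\le4N(s+1)$, contrary to the choice of $d$. This proves (2). □

**Proof of Lemma 4.3:** The *two-rail encoding* of a string lists each bit and its complement. By De Morgan's laws, a Boolean circuit for a predicate $\chi$ gives a monotone circuit $\langle\chi\rangle$ of proportional size that evaluates $\chi$ on two-rail encodings. Writing constants as $y_1\vee\neg y_1$ or $y_1\wedge\neg y_1$, we may assume that $\langle\chi\rangle$ is false on the all-zero input.

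Let $X_j=\{y\in\{0,1\}^j:cw(y)\subseteq Z\}$. Choose a prime $p$ with $NL^2<p\le2NL^2$, and put $fp_u(y)=\sum_i y_iu^i$ for $u\in\mathbb F_p$. Two distinct strings of equal length collide for at most $N$ values of $u$. Thus some $fp_u$ is injective on any given set of at most $L$ such strings.

The *correct table* for length $j$ has a row for each $(u,v)\in\mathbb F_p^2$. This row is the bitwise OR of the encodings of all $y\in X_j$ with $fp_u(y)=v$. For $j=1$, each entry is either an AND of inputs or identically false.

Given a table for length $j$ and a predicate $\chi$ on $j+1$ bits, compute

$$\bigwedge_u\ \bigvee_{v}\ \bigvee_{z\in\{0,1\}}\Big(\langle\chi(yz)\rangle\wedge\bigwedge_{i\in[d]}\ \bigvee_{c\in[dL]}\big(\langle h_{j+1,i}(yz)=c\rangle\wedge[(j+1,i,c)\in Z]\big)\Big).\tag{2}$$

Here each bracketed circuit is a predicate of $y$ and reads row $(u,v)$.

If the given table dominates the correct one, then (2) is true whenever some string of $X_{j+1}$ satisfies $\chi$. Suppose moreover that the table is correct and $|Z|\le L$. By Lemma 4.2(1), $|X_j|\le L$. For an injective $fp_u$, every row is zero or the encoding of one member of $X_j$. So (2) is true only if some string of $X_{j+1}$ satisfies $\chi$.

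Each entry of the next table is an instance of (2), with $\chi$ specifying a fingerprint and one bit. Induction on $j$, with $\chi=\psi$ at the last step, proves both assertions. There are $\tilde O(p^2)$ entries in total, so the size is $sL^{O(1)}$. □

**Proof of Lemma 4.4:** Fix $j\ge1$ and condition on $H_{j-1}$. For a level-$(j-1)$ bucket $r$, let $d_X(r)=e_{j-1}(X,\{r\})$, and let $c_r$ count its children in $C$. The mean of $e_j(X,C)$ is

$$\mu=\frac1L\sum_r c_rd_X(r).$$

*Small degrees.* Suppose $d_X(r)\le L^2$ whenever $c_r>0$. Then $e_j(X,C)$ is a sum of independent indicators, and $\mathbb E\,2^{e_j(X,C)}\le e^\mu\le2^{2\mu}$. Therefore

$$e_j(X,C)\le2\mu+3N(|X|+|C|)\tag{3}$$

fails with probability at most $2^{-3N(|X|+|C|)}$. There are at most $2^{N|X|+2N|C|}$ pairs of sets of given sizes. Thus, with probability $1-o(1)$, inequality (3) holds for all $X,C$ satisfying the degree condition. Fix such an outcome.

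*Large degrees.* Suppose all parents of $C$ satisfy $2^iL^2<d_X(r)\le2^{i+1}L^2$, for some $i\ge0$. Keep each string of $X$ independently with probability $p=2^{-i-2}$. Then discard each bucket whose parent still has degree above $L^2$.

By Markov's inequality, each pair counted by $e_j(X,C)$ survives with probability at least $p/2$. Applying (3) to the surviving sets and taking expectations gives

$$e_j(X,C)\le4\mu+6N|X|+6N|C|/p.$$

The lower bound on the degrees gives $|C|/p\le4\mu/L$. So the right side is at most $6\mu+6N|X|$.

*General sets.* Split $C$ into its small-degree part and at most $N$ large-degree classes. Summing gives

$$e_j(X,C)\le6\mu+7N^2(|X|+|C|).$$

Let $C_i=\{r:c_r\ge i\}$. Then $\mu=\frac1L\sum_{i=1}^Le_{j-1}(X,C_i)$ and $\sum_i|C_i|=|C|$. Starting from $e_0(X,C)=|X||C|$, induction yields

$$e_j(X,C)\le(6/L)^j|X||C|+\Delta_j(|X|+|C|),$$

where $\Delta_0=0$ and $\Delta_j=6\Delta_{j-1}+7N^2$. Since $\rho$ is constant, $\Delta_j\le N^3$ for large $N$. □

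**Proof of Lemma 4.5:** (a) By induction on $j$, all request cells $(H_j(a,x),\sigma)$ with $\sigma\in cw(x)^{\rho-j}$ are true. The trigger at $H_{\rho-1}(a,x)$ is true under either hypothesis. Downward induction shows that all these request cells are approved. A third induction shows that the rewrite cells in $\{a\}\times cw(xa)^j\times cw(x)^{\rho-j}$ are true. Taking $j=\rho$ proves (a).

(b) We isolate the dense parts of the input grid, bound the activity outside them, and show that the rewrite phase lets little escape from them.

*Step 1: heavy tails.* Let $wt(\sigma)$ count the true input cells among the leaves below $\sigma$. A tail of height $j$ is *heavy* if

$$wt(\sigma)\ge(L/6)^{j-1}/\rho.$$

It is *good* if neither it nor any ancestor is heavy. A cell or processor is good if its tail is good. The root is good because $K\le L^{\rho-2}$.

For a good tail $\sigma$ of positive height, let $Bad(\sigma)=\{s:s\sigma\text{ is heavy}\}$. Then $|Bad(\sigma)|<L/6$. Also $|Bad(\sigma)|\le wt(\sigma)$, since a heavy tail has weight at least 1.

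Define a list $X_\sigma$ for each good tail. At height 0 it is empty. At height $j\ge1$, it consists of the lists of the good children, together with every $x$ that is half-covered by $Bad(\sigma)$ and satisfies $\sigma\in cw(x)^{\rho-j}$. All members of $X_\sigma$ satisfy this last condition. By Lemma 4.2(1) and induction,

$$|X_\sigma|\le j\cdot wt(\sigma)\le(L/6)^{j-1}.$$

In particular, the lists at any one height have total size at most $\rho K$.

For a good level-$j$ request processor $P=P(r,\sigma)$ with $r=(a,\dots)$, put

$$list(P)=\{x\in X_\sigma:H_{j-1}(a,x)=r\}.$$

Let $\mathcal P$ be any set of such processors at one level. Applying Lemma 4.4 to each tail and summing gives

$$\sum_{P\in\mathcal P}|list(P)|\le(N^3+1)|\mathcal P|+\rho N^3K.\tag{4}$$

It follows that at most $\rho K$ good processors per level have $|list(P)|>3N^3$.

*Step 2: requests.* A good level-$j$ request cell $(r,\sigma)$ is *expected* if $r=H_j(a,x)$ for some $x\in X_\sigma$. It is *stray* if it is true but not expected. Let $s_j$ count the stray cells at level $j$. We claim that $s_j=\tilde O(K)$. A good leaf is false in the input grid, so $s_0\le F$.

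For a good processor $P$, let $u(P)$ count its true good inputs. The symbols of its expected inputs lie in $\bigcup_{x\in list(P)}cw(x)$. Hence

$$u(P)\le Nd\,|list(P)|+\#\{\text{stray inputs of }P\}.\tag{5}$$

Call $P$ *regular* if it has no forced gate, no stray input, and $|list(P)|\le3N^3$. A regular processor has at most $L/6+3N^4d\le L$ true inputs, so it is healthy.

Suppose a regular processor decodes a string $x$ satisfying (1). Either $Bad(\sigma)$ half-covers $x$, or the codewords of $list(P)$ do. In the first case $x\in X_\sigma$ by definition. In the second case $x\in list(P)$ by Lemma 4.2(2). So regular processors have no stray outputs.

At most $F+s_{j-1}+\rho K$ good processors of level $j$ are irregular. We count their stray outputs in three cases.

- Processors with forced gates have at most $FL\le K$ outputs in total.
- An overloaded processor has $u(P)>5L/6$, so it has at most $2u(P)$ outputs.
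- In a healthy processor, a stray output comes from a string that is not half-covered by $Bad(\sigma)$. This string is half-covered by the true good inputs. By Lemma 4.2(1), there are at most $u(P)$ such strings, and each sets at most one output.

Summing (5) over the irregular processors and using (4), we obtain $s_j=\tilde O(K+s_{j-1})$. The claim follows because $\rho$ is constant.

Consequently, there are $\tilde O(K)$ irregular processors. Moreover, every set $\mathcal P$ of good request processors at one level satisfies

$$\sum_{P\in\mathcal P}u(P)=\tilde O(K+|\mathcal P|).\tag{6}$$

*Step 3: approvals.* All level-$\rho$ processors are good. A paid module has at most $F$ true triggers. In a search module, regular processors have false triggers because $\varphi$ is unsatisfiable. Thus $\tilde O(K)$ level-$\rho$ processors are approved.

Unless its approval is forced, an approved good cell is a true good input of an approved good processor. Likewise, an approved good processor below level $\rho$ has an approved good output, unless its approval is forced. By (6) and downward induction, only $\tilde O(K)$ good cells and good processors are approved.

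*Step 4: rewriting.* For a good tail $\sigma$, call $(a,\sigma)$ *lit* if some rewrite cell $(a,\pi,s\sigma)$ with $s\in Bad(\sigma)$ is true. We claim that there are $\tilde O(K)$ lit pairs.

Trace the cause of such a cell. A processor with a true output and no forced gate has a true input. So we can descend through true rewrite cells to a true level-0 approval gate below $s\sigma$. From there we follow the approvals upward, along the ancestors of its tail. The block $a$ never changes.

The trace either reaches an approved processor $P(r,\sigma)$ with $r=(a,\dots)$, or meets a forced gate whose tail is in the subtree of $s\sigma$. In the first case, the processor determines $(a,\sigma)$. In the second case, the forced gate does, since $\sigma$ is the lowest good ancestor of its tail. Step 3 now proves the claim.

Let $v_j$ count the true good rewrite cells at level $j$. Step 3 gives $v_0=\tilde O(K)$. Define $u(P)$ for good rewrite processors as before, so that these numbers sum to $v_{j-1}$ at level $j$. The contributions to $v_j$ are as follows.

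- Processors with forced gates contribute at most $F|\Sigma|\le K$.
- An overloaded processor contributes at most $|\Sigma|=\tilde O(u(P))$.
- In a healthy processor, strings half-covered by the true good inputs contribute at most $Nd\,u(P)$.
- Any other string $x$ decoded by a healthy processor is half-covered by $Bad(\sigma)$, and $(a,\sigma)$ is lit. There are at most $L/6$ such strings per lit pair. Because of the test $\pi\in cw(xa)^{j-1}$, each sets at most $(Nd)^j$ cells over *all* $\pi$ together.

Therefore $v_j=\tilde O(v_{j-1}+KL)$. The output grid has at most $v_\rho+F=\tilde O(KL)\le KL^2$ true cells. □

**Proof of Theorem 4.1:** Split the variables of $\varphi$ into consecutive blocks:

- a first block of $\lfloor\log_2\nu\rfloor$ bits;
- $t-1$ paid blocks of $\lfloor(1-\alpha)\log_2\nu\rfloor$ bits;
- $\lceil3/\delta\rceil$ nearly equal search blocks, holding the remaining $(1-\alpha)\log_2\nu+O(1)$ bits.

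Let $M=t-1+\lceil3/\delta\rceil$. For a large even constant $\rho_0$, put $\rho=\rho_0+2M+4$ and $\zeta=\alpha/\rho_0$. Let $L$ be the least power of two that is at least $\nu^\zeta$. Then

$$\nu^\alpha L^{2M+4}\le|\Sigma|^\rho=\tilde O(\nu^\alpha L^{2M+4}).$$

*Construction.* Create a source for each value $x$ of the first block. Cell $\pi$ of the first grid is the OR of the sources with $\pi\in cw(x)^\rho$. Apply one paid module per paid block, and then one search module per search block.

Finish with $\rho$ broadcast layers. Layer $j$ has a processor for each line of the grid in direction $j$. It reads that line and outputs the same line of a new grid. Here $out(x)=\Sigma$ if $x$ satisfies $\varphi$, and $out(x)=\emptyset$ otherwise. The last grid supplies the $R=|\Sigma|^\rho$ outputs. Since $\rho$ is even and $4\mid d$, the number $R$ has the required form.

*Size.* Apart from search triggers, every predicate has size $\tilde O(L^2)$. Indeed, a request processor needs only the functions $h_{\ell,i}$ and the functions of its own bucket and that bucket's ancestors. These processors thus have size at most $L^c$, for an absolute constant $c$. A search trigger tries all completions, so it has size $\tilde O(\nu^{1-\alpha}L^c)$.

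A module with $A$ possible blocks has $O(A|\Sigma|^\rho)$ cells and processors. We have $A\le\nu^{1-\alpha}$ in a paid module and $A=O(\nu^{\delta/3})$ in a search module. The first grid has $\tilde O(\nu)$ wires.

Choose $\rho_0\ge3(2M+4+c)/\delta$. The total size and construction time are then $\tilde O(\nu^{1+2\delta/3})$. This also gives the stated bounds on $R$, and at most $\nu^2\le2^{2N}$ buckets per module.

*Satisfiable case.* Fix a satisfying assignment. Force the source of its first block and, in each paid module, the trigger given by Lemma 4.5(a). These are $t$ distinct sources. The last module stores the whole assignment $x$. After broadcast layer $j$, all of $\Sigma^j\times cw(x)^{\rho-j}$ is true. This proves (a).

*Unsatisfiable case.* With probability $1-o(1)$, the conclusions of Lemmas 4.2 and 4.4 hold for all modules. These events do not depend on which gates are forced.

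Force at most $F=\lfloor\nu^\alpha\rfloor$ gates. The first grid has at most $F(Nd)^\rho\le FL^2$ true cells. By Lemma 4.5(b), the grid after $i$ modules has at most $FL^{2i+2}\le L^{\rho-2}$.

Healthy broadcast processors have no true outputs. So a broadcast layer turns $z$ true cells into at most $|\Sigma|(z/L+F)$. The number of true outputs is therefore $\tilde O(L^{\rho-2})\le R/L\le\nu^{-\zeta}R$. This proves (b). □

**Proof of Lemma 5.1:** (a) Each wire vertex in a true cluster has two neighbors in that cluster. A true gate $\gamma$ has $2\,outdeg(\gamma)$ neighbors in its own cluster. Unless it is a source, it has at least $\theta(\gamma)$ more in the clusters of its true inputs. Adding the neighbors outside $W$ proves (a).

(b) Proceed in topological order. A false gate $\gamma$ is not forced, so its cluster has no deficient vertex of $S$. By induction, fewer than $\theta(\gamma)$ of its incoming wires end in $S$. Hence $\gamma$ has fewer than $k$ neighbors in $S$, and $\gamma\notin S$.

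On each outgoing wire, $p$ and $p'$ have degree $k$ and have lost the neighbor $\gamma$. So they are outside $S$. The vertex $w$ has degree $k+1$ and has lost two neighbors, so it is outside $S$ too. □

**Proof of Theorem 2.1:** Take a small $\delta>0$, and apply Theorem 4.1 with $t=2b$ and $\alpha=\beta+3\delta<1$. Append to each output a chain of $\lambda=\lceil\nu^{1+2\delta}/R\rceil$ identity gates. Build $W$, add a clique on seven vertices, and join each $v\in W$ to $6-\tau(v)$ clique vertices.

The result is a 6-host $G$ with $n=\Theta(\nu^{1+2\delta})$, so $2B\le\nu^\alpha$ for large $N$. Its minimum degree is 5. By Lemma 5.1(b), every vertex of $W$ has coreness 5, and the clique vertices have coreness 6.

If $\varphi$ is satisfiable, pair the $2b$ sources of Theorem 4.1(a) by $b$ new edges. By Lemma 5.1(a), the clusters of all chain gates enter the 6-core. They contain $(1-o(1))n$ vertices, so $OPT_b\ge n/2$.

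Suppose instead that $\varphi$ is unsatisfiable and the event of Theorem 4.1(b) holds. Let $|D|\le B$, and apply Lemma 5.1(b) to the 6-core $S$ of $G+D$. At most $\nu^{-\zeta}R+2B\le2\nu^{-\zeta}R$ chains contain a true gate. Hence

$$|S|=O(\nu^{1+\delta}+\nu^{1+2\delta-\zeta}).$$

Only vertices of $S$ gain coreness. A vertex $v\in W$ gains at most $2+deg_D(v)$. Every nonempty core above level 6 meets $W$, so each clique vertex gains at most $B+1$. Thus $g(D,G)=O(|S|+B)\le n^{1-\eta}$ for some fixed $\eta>0$.

A distinguishing algorithm would now decide $\varphi$ in time

$$O\big(\nu^{1+2\delta}+\nu^{(1+2\delta)(E(b,\beta)-\epsilon)}\big),\qquad\text{whereas}\qquad2^N=\nu^{E(b,\beta)-6b\delta}.$$

Since $E(b,\beta)>1$, a small enough $\delta$ makes this time $O(2^{(1-\epsilon')N})$. The constant $\epsilon'>0$ does not depend on the clause width, which contradicts rSETH. □

**Proof of Theorem 2.2:** Use the same parameters, but build $W$ without the chains. Put $k=4q$, where $R=q^2$.

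*Construction.* Let $T=[q]^2\times[\lambda]$. Within each of the $\lambda$ layers, join vertices that share a row or a column. For each $(i,j)\in[q]^2$, form the path $(i,j,1),\dots,(i,j,\lambda)$ and join its first vertex to a separate output gate.

Split each layer into groups of $k$ vertices. Join each group completely to $2q$ new vertices, or to $2q+1$ in the last layer. Call the new vertices *supporters*, and denote their set by $J$. Every vertex of $T$ now has degree exactly $k$. Also $|J|\ge\lambda R/2\ge2|W|+k$ for large $N$.

Split $W$ into $\lceil2|W|/k\rceil$ groups of size at most $k/2$, and assign $k$ private supporters to each group. Join each $v\in W$ to enough of its group's supporters to give it $k-\tau(v)$ neighbors outside $W$. The result is a $k$-host with minimum degree $k-1$, with $n=\Theta(\nu^{1+2\delta})$, and with $m=O(n\nu^{\beta/2+2\delta})$.

*Claim.* Let $|D|\le B$, and let $S$ be the $k$-core of $G+D$. If $S$ contains at most $R/4$ output gates, then $S$ is empty.

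For large $N$ we have $B\le R/8$. A vertex of $S\cap T$ needs one new edge for each of its $G$-neighbors outside $S$. Thus a path avoids $S$ if its output gate is outside $S$ and it contains no endpoint of $D$. It follows that at least half of every layer lies outside $S$.

Within a layer, a set $Y$ has at least $|Y|(q^2-|Y|)/q$ outgoing edges. To see this, route each ordered pair first along a row and then along a column; each directed edge lies on $q$ routes. Therefore

$$(q/2)|S\cap T|\le2B.$$

A supporter has at most $k/2$ neighbors outside $T$. A vertex of $W$ has at most $7\le k/2$ neighbors outside $J$. Counting degrees inside $S$ gives

$$\tfrac k2|S\cap J|\le k|S\cap T|+2B\le18B,\qquad\tfrac k2|S\cap W|\le\tfrac k2|S\cap J|+2B\le20B.$$

Hence $k|S|\le92B<16R=k^2$. A nonempty $k$-core has more than $k$ vertices, so the claim follows.

*Conclusion.* Lemma 5.1(b) and the claim with $D=\emptyset$ show that every vertex of $G$ has coreness $k-1$. If $\varphi$ is satisfiable, pairing the $2b$ sources puts all of $T\cup J$ in the $k$-core, so $OPT_b\ge n/2$. Otherwise, Theorem 4.1(b), Lemma 5.1(b) and the claim give $OPT_B=0$ with probability $1-o(1)$.

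The construction takes $O(\nu^{1+\beta/2+4\delta})$ time. Since $1+\beta/2<E(b,\beta)$, a small enough $\delta$ gives the same contradiction to rSETH. □

**Proof of Theorem 2.3:** Use the graph from the proof of Theorem 2.1, with $t=1$ and $\alpha=3\delta$. Then $2^N=\nu^{2-3\delta}$ and $n=\Theta(\nu^{1+2\delta})$.

If $\varphi$ is satisfiable, one edge from the chosen source to the clique is a leader move with gain at least $n/2$. Otherwise, every leader move inserts between one and six edges. The analysis above, with $B=6$, bounds its gain by $n^{1-\eta}$ with probability $1-o(1)$. For small $\delta$, an $O(n^{2-\epsilon})$-time algorithm therefore contradicts rSETH. □

## B Related Work

Bhawalkar et al. [4] introduced the anchored $k$-core problem and proved strong inapproximability for $k\ge3$. For edge insertion with a prescribed $k$, Chitnis and Talmon [7] proved NP-hardness and W[1]-hardness, Zhou et al. [20] gave a $(1-1/e+\epsilon)$ hardness bound, and Fomin et al. [10] gave algorithms for forests and other structured graphs. Loewner [15] proved logarithmic inapproximability for the number of edges needed to lift one vertex. BLCM, leader moves and impact scores are from [1].

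Anderson and Mayr [2] simulated monotone circuits by degree peeling. Couto and Fernandes [9] used such simulations to prove SETH lower bounds for dynamic core decomposition, and Majewski and Pilipczuk [16] proved a SETH lower bound for dynamic degeneracy. Our wire gadget is a variant of the one-way gadget in [9]. Those bounds concern prescribed updates, whereas a solver for BLCM chooses where its edges go.

Splitting the variables among the elements of a solution follows Pătraşcu and Williams [18]. Karthik et al. [14] extended their Dominating Set bound to slowly growing approximation factors. Marx [17] amplified gaps for monotone circuits by taking an AND over a perfect hash family, an idea that Lemma 4.3 also uses. See [12] for recent work on that parameterized problem, and [6] for polynomial gaps under a planted dense subgraph conjecture. Theorem 4.1 combines a polynomial gap, tolerance to forcing at every gate, and an exact time exponent.

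Several other ingredients have standard antecedents: Bloom filters [5], recovery from sketches by successive prefixes [8], two-rail simulation [11], and replies that retrace hashed requests in a routing network [19].
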